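# The Sample Cost of Robustness in Optimizing Unknown Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many more noisy evaluations it takes to optimize an unknown objective *robustly*, with a mixed strategy against the worst value of an uncertain parameter, than to optimize it when the parameter's distribution is known. At accuracy $\epsilon$, the standard reduction by game simulation pays a factor of $\epsilon^{-2}$. We show that for *every convex class* of objectives a factor of $\tilde O((d/\epsilon)^{2/3})$ suffices, where $d$ is the logarithm of the number of actions. The exponent $2/3$ of $1/\epsilon$ is optimal, already for $d=O(\log(1/\epsilon))$. We also settle the two neighboring cases. For symmetric convex classes, which include all kernel models, the worst-case factor is $\tilde\Theta(\min\{d,\epsilon^{-2}\})$, and a linear kernel attains it. Without convexity it is $\tilde\Theta(\epsilon^{-2})$. All lower bounds hold for arbitrary adaptive, randomized algorithms.

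## 1 Introduction

A decision often has to perform well under several scenarios, and randomizing it can greatly improve its worst-case value. Sessa et al. (2020) studied how to find such a mixed strategy when the objective is unknown and can only be evaluated with noise. Their algorithm, GP-MRO, assumes that the objective lies in a reproducing kernel Hilbert space (RKHS). It reaches accuracy $\epsilon$ against $m$ scenarios once $T\gtrsim\epsilon^{-2}(\log m+\gamma_T^2)$, where $\gamma_T$ is the maximum information gain.

Such a bound mixes two costs: that of optimizing an unknown function at all, and that of robustness. This paper isolates the second. Suppose that $N$ evaluations suffice for any *known* distribution over scenarios. How many are needed against the *worst* scenario?

Chen et al. (2017) solve the robust problem with $O(\epsilon^{-2}\log m)$ calls to a non-robust solver. The calls concern the same function, so one may hope to share samples among them. However, a sequential optimizer chooses where to look, and what it measures for one distribution may be useless for the next. We determine how much sharing is possible.

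**Related work.** The reduction of Chen et al. (2017) uses multiplicative weights (Freund and Schapire, 1999). Its number of calls is essentially optimal for black-box methods (Klein and Young, 2015), but this does not bound the number of samples.

In supervised learning, the overhead of handling many distributions was introduced by Blum et al. (2017). In the agnostic case it is polylogarithmic, up to an additive $\tilde O(m/\epsilon^2)$ (Zhang et al., 2024; see also Peng, 2024). Hanashiro et al. (2026) study the same question under bounded label noise.

For interactive problems, Foster et al. (2023a) give conditions under which multi-agent decision-estimation coefficients are controlled by single-agent ones. Their resulting upper and lower bounds on sample complexity do not match in general. For kernels, the non-robust problem is now well understood, both for fixed objectives (Ma and Scarlett, 2026) and for adversarial ones (Iwazaki, 2026; Zhang et al., 2026). Our upper bound for symmetric classes is in the spirit of these works. The main novelty is the bound for general convex classes, together with the lower bounds.

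The exponent $2/3$ also appears in first-order optimization, for minimizing a maximum of convex losses (Carmon et al., 2021) and for solving games by matrix-vector products (Kornowski and Shamir, 2025; Karmarkar et al., 2026; Wu and Fang, 2026). We borrow from this literature the idea of working inside small balls. Those algorithms read the exact payoffs of all actions. Here a query returns one noisy number, and the payoffs of most actions may never be learned.

**Contributions.** With $d$ the logarithm of the number of actions, the cost of robustness is as follows, up to logarithms in $m$ and $1/\epsilon$.

| Class of objectives | Factor that suffices | Attained |
|---|---|---|
| Symmetric convex, e.g., RKHS balls | $d$ | by a linear kernel, for $d\lesssim\epsilon^{-2}$ |
| Convex | $(d/\epsilon)^{2/3}$ | with $d=O(\log(1/\epsilon))$ |
| Arbitrary | $\epsilon^{-2}$ (Chen et al., 2017) | with $d=O(\log(1/\epsilon))$ |

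- One algorithmic scheme gives all three upper bounds (Theorem 2). The factors do not depend on the size, dimension or smoothness of the class.
- We construct a convex class on which every algorithm pays $\tilde\Omega(\epsilon^{-2/3})$ (Theorem 4). The polylogarithmic overhead of supervised learning therefore fails for sequential optimization.
- We show that the other two factors are also unavoidable (Theorem 5).

## 2 Problem Formulation

Let $\mathcal X$ be a finite set of at least two actions, and put $d=\log|\mathcal X|$. For a discretized continuous domain, $d$ is the dimension times a logarithm. Let $\Theta$ contain $m\ge2$ parameter values. The unknown objective $f:\mathcal X\times\Theta\to[-1,1]$ belongs to a known class $\mathcal F$. A query $(x,\theta)$ returns $f(x,\theta)+\xi$, with fresh noise $\xi\sim\mathcal N(0,1)$. Algorithms may be adaptive and randomized.

We extend $f$ bilinearly to distributions $p\in\Delta(\mathcal X)$ and $w\in\Delta(\Theta)$, and write $\operatorname{opt}(f,w)=\max_xf(x,w)$. For a distribution $\lambda$ over queries, let $\|g\|_\lambda^2=\mathbb E_{z\sim\lambda}g(z)^2$. Throughout, $0<\epsilon\le1/2$. The symbols $\tilde O$ and $\tilde\Omega$ hide only powers of $\log m$ and $\log(1/\epsilon)$.

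**Optimization goal.** Define
$$\tau^*(f)=\max_{p\in\Delta(\mathcal X)}\min_{\theta}f(p,\theta),\qquad \operatorname{gap}_f(p)=\tau^*(f)-\min_\theta f(p,\theta).$$
The *robust complexity* $R(\mathcal F,\epsilon)$ is the least number of queries with which an algorithm can return $\hat p$ satisfying $\mathbb E\operatorname{gap}_f(\hat p)\le\epsilon$ for all $f\in\mathcal F$.

**The benchmark.** The *non-robust complexity* $N(\mathcal F,\epsilon)$ is the least $N$ such that, for each $w\in\Delta(\Theta)$, some $N$-query algorithm returns $\hat x$ with
$$\mathbb E[\operatorname{opt}(f,w)-f(\hat x,w)]\le\epsilon\quad\text{for all }f\in\mathcal F.$$
We also write
$$\bar N=N(\mathcal F,\epsilon)+\epsilon^{-2},\qquad U(\mathcal F,\epsilon)=N(\mathcal F,\epsilon)+m\epsilon^{-2}.$$
The cost of robustness is the ratio of $R$ to $U$, allowing a constant factor between the two accuracies. The term $m\epsilon^{-2}$ is the cost of checking one strategy in every scenario. It is needed even with two actions, where $N=O(\epsilon^{-2})$.

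**The model classes.** Convexity always refers to the set $\mathcal F$, and the functions in it may be non-convex. Classes defined by smoothness, monotonicity, concavity or submodularity are convex. A class is *symmetric* if $\mathcal F=-\mathcal F$, as is an RKHS ball. Risks are continuous in $f$, so we take $\mathcal F$ to be closed.

## 3 Proposed Algorithm and Theory

We first describe the algorithm when $f$ is drawn from a known, finitely supported prior on $\mathcal F$. Minimax duality then removes the prior, as in Bubeck et al. (2015). Let $\mathbb P_t$ and $\mathbb E_t$ refer to the current posterior, and put $\bar f=\mathbb E_tf$ and $\bar\tau=\mathbb E_t\tau^*(f)$.

As in GP-MRO, a simulated adversary updates weights $w$ multiplicatively. We also keep an *anchor* $a$, which is a recent value of $w$, and the ball
$$Q=\{u\in\Delta(\Theta):\|u-a\|_1\le2r\}.$$
The anchor is *settled* if
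$$\mathbb P_t\big(\operatorname{opt}(f,a)>\operatorname{opt}(\bar f,a)+7\epsilon\big)\le\epsilon/2.\tag{1}$$
The non-robust solver is called only to settle the anchor. Otherwise the learner looks for a strategy that, according to $\bar f$, is good against all of $Q$. If there is one, it is played. If there is none, the learner makes one exploratory query.

### 3.1 Main result

The algorithm uses two consequences of the definition of $N$. The second is a change-of-measure argument of the kind underlying the constrained decision-estimation coefficient (Foster et al., 2023b).

**Lemma 1.** *Let $w\in\Delta(\Theta)$.*

*(a) A procedure with $O(\bar N\log^2(1/\epsilon))$ queries returns $(\hat x,\hat v)$ such that, for every $f\in\mathcal F$, with probability at least $1-\epsilon/4$,*
$$f(\hat x,w)\ge\hat v-\epsilon\quad\text{and}\quad\operatorname{opt}(f,w)\le\hat v+5\epsilon.\tag{2}$$

*(b) For every $g\in\mathcal F$ there is a query distribution $\lambda=\lambda(g,w)$ such that, for all $g'\in\mathcal F$,*
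$$\operatorname{opt}(g',w)\ge\operatorname{opt}(g,w)+6\epsilon\quad\Longrightarrow\quad\|g'-g\|_\lambda^2\ge\frac1{17\bar N}.$$

---

**Algorithm 1: Anchored-MRO**

**Input:** a prior, accuracy $\epsilon$, radius $r\ge\epsilon$.

Set $w$ and $a$ to the uniform distribution. Repeat until $S=\lceil\epsilon^{-2}\log m\rceil$ play steps have been made, updating the posterior after each step:

1. **Refresh.** If (1) fails, run Lemma 1(a) at $a$ and start the next iteration.
2. Compute a saddle point $(p,u)$ of $\bar f$ on $\Delta(\mathcal X)\times Q$.
3. **Explore.** If $\bar f(p,u)<\bar\tau-24\epsilon$, make one query drawn from $\lambda(\bar f,u)$.
4. **Play.** Otherwise, in the $s$-th play step:
   - Set $p_s=p$ and $\ell_s=\bar f(p,\cdot)$.
   - Draw $x_s\sim p_s$ and query $(x_s,\theta)$ once for each $\theta$.
   - Update $w[\theta]\propto w[\theta]e^{-\epsilon\ell_s(\theta)}$.
   - If $\|w-a\|_1>r$, set $a\leftarrow w$.

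**Output:** $\hat p=\frac1S\sum_sp_s$.

---

Proofs are in the supplementary material.

**Theorem 2.** *For every class $\mathcal F$,*
$$R(\mathcal F,122\epsilon)=\tilde O\Big(\Gamma\,\bar N+\frac m{\epsilon^2}\Big),$$
*where one may take*

*(i) $\Gamma=(d/\epsilon)^{2/3}$ if $\mathcal F$ is convex;*

*(ii) $\Gamma=d$ if $\mathcal F$ is convex and symmetric;*

*(iii) $\Gamma=\epsilon^{-2}$ in general.*

The exponent in (i) balances two costs. The anchor moves only $O(r^{-2}\log m)$ times in expectation, which bounds the number of solver calls. Inside a settled ball, an action is unlikely to beat the predicted optimum by more than $O(r)$. A deficit of order $\epsilon$ must then be spread over an $\epsilon/r$ fraction of the optimal mixed strategy. By convexity, Lemma 1(b) detects all these actions with a single query distribution, and exploration costs $O(\bar Ndr/\epsilon)$ in total. Taking $r=(\epsilon/d)^{1/3}$ gives (i). Taking $r=\epsilon$ removes exploration and recovers the rate of Chen et al. (2017).

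#### 3.1.1 Many objectives from one class

Suppose that each scenario has its own unknown objective, taken from a class $\mathcal G\subseteq[-1,1]^{\mathcal X}$. Then $\mathcal F=\mathcal G^m$.

**Corollary 3.** *Let $\mathcal G$ be convex. Suppose that an $N_0$-query algorithm optimizes every $g\in\mathcal G$ to expected accuracy $\epsilon$, under any conditionally centered sub-Gaussian noise with variance proxy $2$. Then*
$$R(\mathcal G^m,122\epsilon)=\tilde O\big((d/\epsilon)^{2/3}(N_0+\epsilon^{-2})+m\epsilon^{-2}\big).$$
*If $\mathcal G$ is also symmetric, $(d/\epsilon)^{2/3}$ may be replaced by $d$.*

Indeed, $f(\cdot,w)\in\mathcal G$, and querying $(x,\theta)$ with $\theta\sim w$ evaluates this function with such noise. Hence $N(\mathcal G^m,\epsilon)\le N_0$.

## 4 Hard Instances

### 4.1 The exponent 2/3 is optimal

**Theorem 4.** *For every sufficiently small $\epsilon$ there is a convex class $\mathcal G$, with $|\mathcal X|$ and $m$ polynomial in $1/\epsilon$, such that*
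$$R(\mathcal G^m,\epsilon)\ge\Omega\Big(\frac{\epsilon^{-2/3}}{\log^{7/3}(1/\epsilon)}\Big)\,U(\mathcal G^m,\epsilon^2).$$

The separation holds although the non-robust problem is solved to the much finer accuracy $\epsilon^2$.

The class hides a path of length about $\epsilon^{-2/3}$. Reading the path backward is cheap, but each forward step is expensive. A robust strategy needs the last edge, so the learner must traverse the whole path. For a single objective, an edge is competitive only if the objective itself points to one of its endpoints, so one forward step suffices.

The construction combines a chain of differences (Nesterov, 2004) with back pointers, a device from query complexity (Ambainis et al., 2016). The main task is to keep optimization cheap over the entire convex hull.

### 4.2 Kernels and non-convex classes

**Theorem 5.** *Fix $A\ge1$ and let $\epsilon$ be sufficiently small. Constants may depend on $A$.*

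*(a) Let $L$ be a power of $4$ with $4\le L\le1/(36\epsilon^2)$. There is a linear kernel, bounded by $1$, on a domain with $m=2L$ and $L\log2\le d=O(L\log(1/\epsilon))$, whose RKHS unit ball satisfies*
$$U(\mathcal F,\epsilon/A)=\tilde O(L^2/\epsilon^2),\qquad R(\mathcal F,\epsilon)\ge L^3/(144\epsilon^2).$$

*(b) There is a finite class, with $|\mathcal X|$ and $m$ polynomial in $1/\epsilon$, satisfying*
$$U(\mathcal F,\epsilon/A)=\tilde O(\epsilon^{-4}),\qquad R(\mathcal F,\epsilon)=\Omega(\epsilon^{-6}).$$

For kernel models, robustness thus costs only logarithmic factors on low-dimensional grids of polynomial size. In high dimension it can cost the full factor $\epsilon^{-2}$.

Both examples use games whose good strategies have large support (cf. Althöfer, 1994). Part (a) also uses an idea of Maiti et al. (2026): on a union of balls, estimating the optimal value of each ball is much cheaper than locating its optimizer.

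## 5 Conclusion

With polynomially many actions and scenarios, the worst-case sample cost of robustness is polylogarithmic for symmetric convex classes, $\tilde\Theta(\epsilon^{-2/3})$ for convex classes, and $\tilde\Theta(\epsilon^{-2})$ in general. These results concern samples only, and we do not claim computational efficiency. For convex classes, the exact joint dependence on $d$ and $\epsilon$ remains open when $d$ is large.

# Supplementary Material

We repeatedly use that a $[-1,1]$-valued variable plus independent $\mathcal N(0,1)$ noise is sub-Gaussian with variance proxy $2$.

## A Proof of Lemma 1

By Markov's inequality, the non-robust solver returns a $4\epsilon$-optimal action with probability at least $3/4$.

**(a)** Run it $\lceil\log_4(8/\epsilon)\rceil$ times. Except with probability $\epsilon/8$, one output is $4\epsilon$-optimal. Evaluate each output with $O(\epsilon^{-2}\log(1/\epsilon))$ queries, drawing $\theta\sim w$. Except with probability $\epsilon/8$, all estimates are within $\epsilon$. The largest estimate $\hat v$ and its action $\hat x$ then satisfy (2).

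**(b)** Run the solver once. Evaluate its output by the average $Y$ of $\lceil16/\epsilon^2\rceil$ queries with $\theta\sim w$. This uses $n\le17\bar N$ queries in total. By Chebyshev's inequality, $Y$ errs by $\epsilon$ or more with probability at most $1/8$.

The event $Y\ge\operatorname{opt}(g,w)+\epsilon$ has probability at most $1/8$ under $g$. It has probability at least $5/8$ under any $g'$ as in the statement. Let $\lambda$ be the expected empirical distribution of the queries under $g$. Pinsker's inequality and the chain rule give
$$\tfrac12\le\mathrm{KL}(\mathbb P_g\,\|\,\mathbb P_{g'})=\tfrac n2\|g-g'\|_\lambda^2.\qquad\square$$

## B Proof of Theorem 2

Fix a finitely supported prior. Given $f$, draw $x^*$ from a maximin strategy for $f$, independently of the noise and of the algorithm's randomness. Write $\bar f_x=\mathbb E_t[f\mid x^*=x]$. If $\mathcal F$ is convex, it contains $\bar f$ and every $\bar f_x$.

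We run Algorithm 1 as follows.

- For (i), take $r=(\epsilon/d)^{1/3}$. We may assume $d\le\epsilon^{-2}$, so that $r\ge\epsilon$, since otherwise (iii) implies (i).
- For (ii), take $r=\epsilon$, omit refresh steps, and explore with $\lambda(0,u)$.
- For (iii), take $r=\epsilon$. We will see that the explore step is never reached.

### B.1 Number of refresh steps

Let $K\le S$ be the number of anchor changes. Consider one refresh, and let $G$ be its success event (2).

Suppose that at a later time, with the same anchor, $\mathbb P_t(G^c)\le\epsilon/2$. Then $G$ has positive posterior probability, so $\hat v-\epsilon\le1$. Since $f\ge-1$,
$$\operatorname{opt}(\bar f,a)\ge\bar f(\hat x,a)\ge\hat v-\epsilon-2\mathbb P_t(G^c)\ge\hat v-2\epsilon.$$
On $G$ we therefore have $\operatorname{opt}(f,a)\le\operatorname{opt}(\bar f,a)+7\epsilon$, so the anchor is settled.

The process $\mathbb P_t(G^c)$ is a nonnegative martingale, and it is at most $\epsilon/4$ when the refresh starts. By Ville's inequality, it ever exceeds $\epsilon/2$ with conditional probability at most $1/2$. Each refresh is thus the last one for its anchor with conditional probability at least $1/2$. There are $K+1$ anchors, so
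$$\mathbb E[\#\text{refresh}]\le2(\mathbb EK+1).\tag{3}$$

### B.2 Number of explore steps

Let $I_t$ be the mutual information, under $\mathbb P_t$, between $x^*$ and one query drawn from $\lambda$ together with its answer. If $Y$ has variance proxy $2$ under $\mathbb Q$, the Donsker–Varadhan formula gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge(\mathbb E_{\mathbb P}Y-\mathbb E_{\mathbb Q}Y)^2/4$. Applying this to the answer, with and without conditioning on $x^*$, yields
$$I_t\ge\tfrac14\,\mathbb E_t\|\bar f_{x^*}-\bar f\|_\lambda^2.\tag{4}$$
By the chain rule, the expected sum of $I_t$ over all explore steps is at most the entropy of $x^*$, which is at most $d$. This accounting follows Russo and Van Roy (2016).

At an explore step, put $Z=f(x^*,u)-\operatorname{opt}(\bar f,u)$. The saddle-point property gives $\operatorname{opt}(\bar f,u)=\bar f(p,u)$. The definition of $x^*$ gives $\mathbb E_tf(x^*,u)\ge\bar\tau$. Hence
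$$\mathbb E_tZ>24\epsilon.\tag{5}$$

In cases (i) and (iii), the anchor is settled. For any $[-1,1]$-valued $g$, the map $\operatorname{opt}(g,\cdot)$ is $1$-Lipschitz in $\ell_1$. Thus $Z\le7\epsilon+4r\le11r$ outside an event of posterior probability at most $\epsilon/2$. Since $Z\le2$ always, every event $E$ satisfies
$$\mathbb E_t[Z\mathbf 1_E]\le11r\,\mathbb P_t(E)+\epsilon.\tag{6}$$

**Case (iii).** With $r=\epsilon$, inequality (6) gives $\mathbb E_tZ\le12\epsilon$, contradicting (5). There are no explore steps.

**Case (i).** Let
$$\mathcal A=\{x:\bar f_x(x,u)\ge\operatorname{opt}(\bar f,u)+6\epsilon\}.$$
Conditioning on $x^*$ shows that $\mathbb E_t[Z\mathbf 1\{x^*\notin\mathcal A\}]\le6\epsilon$. By (5) and (6),
$$24\epsilon<7\epsilon+11r\,\mathbb P_t(x^*\in\mathcal A),$$
so $\mathbb P_t(x^*\in\mathcal A)\ge\epsilon/r$. For each $x\in\mathcal A$, Lemma 1(b) applies with $g=\bar f$ and $g'=\bar f_x$. Then (4) gives $I_t\ge\epsilon/(68r\bar N)$, and
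$$\mathbb E[\#\text{explore}]\le68\,\bar Ndr/\epsilon.\tag{7}$$

**Case (ii).** Let $\lambda=\lambda(0,u)$. Every $g\in\mathcal F$ and $x\in\mathcal X$ satisfy
$$g(x,u)\le6\epsilon\big(1+\sqrt{17\bar N}\,\|g\|_\lambda\big).$$
Indeed, if $g(x,u)>6\epsilon$, apply Lemma 1(b) to $0$ and to $6\epsilon g/g(x,u)\in\mathcal F$.

By symmetry and convexity, $g_x=(\bar f_x-\bar f)/2\in\mathcal F$. Therefore (5) gives
$$24\epsilon<2\,\mathbb E_tg_{x^*}(x^*,u)\le12\epsilon\big(1+\sqrt{17\bar N}\,\mathbb E_t\|g_{x^*}\|_\lambda\big).$$
By (4) and Jensen's inequality, $I_t\ge1/(17\bar N)$. Hence
$$\mathbb E[\#\text{explore}]\le17\bar Nd.\tag{8}$$

These bounds and (3) also show that the algorithm terminates almost surely.

### B.3 Accuracy and number of anchors

Along the path $w_\alpha\propto we^{-\alpha\ell_s}$, the $\ell_1$ speed is $\mathbb E_{w_\alpha}|\ell_s-\mathbb E_{w_\alpha}\ell_s|\le1$. One update therefore moves $w$ by at most $\epsilon$.

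Group the play steps into blocks with a common anchor. Consider a block that starts at $a$, ends at $a'$, and has total payoff vector $\Lambda=\sum_{s\in\text{block}}\ell_s$. Then $\|a'-a\|_1\le r+\epsilon$, so $a'\in Q$. Each step in the block thus satisfies $\langle a',\ell_s\rangle\ge\bar\tau_s-24\epsilon$, where $\bar\tau_s$ is the value of $\bar\tau$ when that step begins. Since $a'\propto ae^{-\epsilon\Lambda}$,
$$-\log\langle a,e^{-\epsilon\Lambda}\rangle=\epsilon\langle a',\Lambda\rangle+\mathrm{KL}(a'\|a).$$
If the block ends with an anchor change, the last term is at least $r^2/2$ by Pinsker's inequality. Over all blocks, the left sides sum to $-\log\big(\frac1m\sum_\theta e^{-\epsilon\sum_s\ell_s(\theta)}\big)$. Consequently,
$$\log m+\epsilon\min_\theta\sum_s\ell_s(\theta)\ \ge\ \epsilon\sum_s(\bar\tau_s-24\epsilon)+\frac{Kr^2}2.\tag{9}$$

We next compare $\ell_s$ with the true payoffs. Let $y_s(\theta)$ be the answers in play step $s$. For each $\theta$, the terms $\ell_s(\theta)-y_s(\theta)$ are martingale differences with respect to the observed history. The terms $y_s(\theta)-f(p_s,\theta)$ are martingale differences when $f$ is also revealed. Both sequences have conditional variance proxy $2$. The sub-Gaussian maximal inequality, applied to each, gives
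$$\mathbb E\max_\theta\sum_s\big(\ell_s(\theta)-f(p_s,\theta)\big)\le4\sqrt{S\log m}\le4\epsilon S.$$

Optional stopping gives $\mathbb E\bar\tau_s=\mathbb E\tau^*(f)$. Taking expectations in (9) and using $\log m\le\epsilon^2S$, we obtain
$$\epsilon S\,\mathbb E\operatorname{gap}_f(\hat p)+\frac{r^2}2\,\mathbb EK\le29\epsilon^2S.$$
Both terms are nonnegative. Hence $\mathbb E\operatorname{gap}_f(\hat p)\le29\epsilon$ and $\mathbb EK=O(r^{-2}\log m)$.

Play steps use $mS$ queries. Together with (3), (7), (8) and the choices of $r$, this bounds the expected number of queries by some
$$\bar T=\tilde O(\Gamma\bar N+m\epsilon^{-2})$$
that does not depend on the prior.

### B.4 Removing the prior

Stop the algorithm after $T=\lceil4\bar T\rceil$ queries. By Markov's inequality, applied twice, it finishes with gap at most $116\epsilon$ with probability at least $1/2$.

Let $\mathcal F_0\subseteq\mathcal F$ be a finite net in the supremum norm, of radius $\min\{\epsilon,1/(5\sqrt T)\}$. The vectors of success probabilities of randomized $T$-query algorithms form a convex subset of $[0,1]^{\mathcal F_0}$. For every prior on $\mathcal F_0$, one such vector has average at least $1/2$. By the minimax theorem, a single algorithm succeeds with probability at least $0.4$ on every member of $\mathcal F_0$.

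Replacing $f\in\mathcal F$ by its nearest net point changes every gap by at most $2\epsilon$. By Pinsker's inequality, it changes the law of the transcript by at most $0.1$ in total variation. So for every $f\in\mathcal F$, the gap is at most $118\epsilon$ with probability at least $0.3$.

Run this algorithm $O(\log(1/\epsilon))$ times. Estimate the worst-case value of each output to within $\epsilon$, using $\tilde O(m/\epsilon^2)$ queries, and return the best. With probability at least $1-\epsilon$ its gap is at most $120\epsilon$. Its expected gap is therefore at most $122\epsilon$. $\square$

## C Proof of Theorem 4

### C.1 Construction

Let $m$ be the least power of two with $m\ge\epsilon^{-8}$. For a large absolute constant $C_1$, set
$$\zeta=\epsilon^3,\quad B=m^4,\quad M=m^5=2^b,\quad\kappa=C_1\sqrt b,\quad\rho=\frac1{100\kappa}.$$
Let $L$ be the largest odd integer with
$$\frac{\rho}{(L+1)\sqrt{3L}}\ge3\epsilon.$$
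Then $L=\Theta(\epsilon^{-2/3}\log^{-1/3}(1/\epsilon))$ and $L\le\epsilon^{-2/3}$. Let $c=\mathbb E|\Sigma_L|/L$, where $\Sigma_L$ is a sum of $L$ independent uniform signs. Hölder's inequality and $\mathbb E\Sigma_L^4\le3L^2$ give $c\ge1/\sqrt{3L}$.

Take layers $V_0=\{\mathsf s\}$ and $V_{L+1}=\{\mathsf t\}$, and let $V_1,\dots,V_L$ be disjoint copies of $\{\pm1\}^b$. Vertices in $V_1,\dots,V_L$ are called *inner*. A path $P$ chooses one vertex $P_i$ in each layer. Let $\mathcal W$ be the set of the $m-1$ nonconstant Walsh characters on $\Theta$. Each vertex has a known vector $\phi_v\in[-1,1]^\Theta$, with $\phi_{\mathsf s}\equiv c$ and $\phi_{\mathsf t}\equiv0$.

**Lemma 6.** *The inner vertices can be given sign vectors $\phi_v$ such that:*

*(a) for every $y\in\mathbb R^m$, fewer than $m$ inner vertices satisfy $|\langle\phi_v,y\rangle|>\kappa\|y\|_2$;*

*(b) for every path $P$, some $q_P\in\Delta(\Theta)$ satisfies $|\langle\phi_{P_i},q_P\rangle-c|\le\zeta$ for $1\le i\le L$, and $|\langle h,q_P\rangle|\le\zeta$ for $h\in\mathcal W$.*

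*Proof.* Choose all signs independently and uniformly. A random $m\times m$ sign matrix has operator norm at most $C(2\sqrt m+t)$ except with probability $2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Take $t=\sqrt{2mb}$, and a union bound over the at most $(LM)^m\le2^{2bm}$ sets of $m$ inner vertices. With probability $1-o(1)$, all the corresponding matrices have norm at most $\kappa\sqrt m$. This implies (a).

For (b), let $J(\theta)=\mathbf 1\{\sum_{i=1}^L\phi_{P_i}(\theta)>0\}$. The averages over $\theta$ of $J$, $J\phi_{P_i}$ and $Jh$ have expectations $1/2$, $c/2$ and $0$. By Hoeffding's inequality, all are within $\zeta/10$ of their expectations, for all paths, except with probability
$$2M^L(L+m)e^{-m\zeta^2/200}=o(1).$$
Take $q_P\propto J$. $\square$

For each path $P$, define $f^P$ on three kinds of actions.

- **Walsh actions** $\pm h$, for $h\in\mathcal W$. The payoff is $\pm h(\theta)$.
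- **Edges** $(v,v')\in V_i\times V_{i+1}$, for $0\le i\le L$. The payoff is
$$\rho\big(\phi_v(\theta)-\phi_{v'}(\theta)\big)-\tfrac12\mathbf 1\{(v,v')\ne(P_i,P_{i+1})\}.$$
- **Lookups** $(v,j,k)$, for $v\in V_i$, $0\le i\le L$, $1\le j\le\min\{i+1,L\}$ and $1\le k\le b$. The payoff is
$$-\tfrac12+\alpha_{ij}\mathbf 1\{P_i=v\}\,P_j[k],\qquad\alpha_{ij}=\begin{cases}1/2,&j\le i,\\B^{-1/2},&j=i+1.\end{cases}$$

All payoffs lie in $[-1,1]$, lookups never have positive payoff, and $|\mathcal X|$ is polynomial in $1/\epsilon$. Let $\mathcal G$ be the convex hull of the functions $f^P(\cdot,\theta)$ over all $P$ and $\theta$. Every $f^P$ belongs to $\mathcal G^m$.

### C.2 The non-robust problem needs $O(B\log^2(1/\epsilon))$ queries

As in Corollary 3, it suffices to optimize any $g\in\mathcal G$ under sub-Gaussian noise. Write $g=\mathbb E_{(P,\theta)\sim\mu}f^P(\cdot,\theta)$. Let $\nu$ be the law of $\theta$. Let $\pi(v)$ and $\pi(v,v')$ be the probabilities that $P$ contains the given vertex or edge. Then
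$$g(v,v')=\rho\langle\phi_v-\phi_{v'},\nu\rangle-\tfrac12\big(1-\pi(v,v')\big).\tag{10}$$
The best Walsh action has value $W=\max_{h\in\mathcal W}|\langle h,\nu\rangle|\ge0$. Parseval's identity gives $\|\nu\|_2\le W+m^{-1/2}$.

The following procedure makes polynomially many estimates. At a logarithmic cost in samples, all have the stated accuracy with probability at least $1-\zeta$. We work on this event.

**Step 1.** Estimate each $\langle h,\nu\rangle$ to within $1/m$. Fourier inversion gives $\hat\nu$ with $\|\hat\nu-\nu\|_2\le1/m$, and hence $\|\hat\nu-\nu\|_1\le m^{-1/2}$. Define
$$\mathcal H=\{v\text{ inner}:|\langle\phi_v,\hat\nu\rangle|>\kappa\|\hat\nu\|_2\}.$$
By Lemma 6(a), $|\mathcal H|<m$. Every $v\notin\mathcal H\cup\{\mathsf s\}$ satisfies
$$|\langle\phi_v,\nu\rangle|\le\kappa(W+3m^{-1/2})\le\kappa(W+\zeta).\tag{11}$$

**Step 2.** For each $v\in\mathcal H$, say in layer $j$, use the lookup $(v,j,1)$ to estimate $\pi(v)$ to within $0.03$. Keep $\mathsf s$ and the vertices whose estimate is at least $0.93$. Every kept vertex has $\pi\ge0.9$, and every vertex of $\mathcal H$ with $\pi\ge0.96$ is kept. Let $v^*$ be a kept vertex in the deepest possible layer, and call that layer $i$.

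**Step 3.** For each $j\le\min\{i+1,L\}$ and each $k$, use the lookup $(v^*,j,k)$ to estimate
$$\mathbb E_\mu\big[\mathbf 1\{P_i=v^*\}P_j[k]\big]$$
to within $1/2$. Let $\hat P_j$ be the vector of signs of these estimates. Suppose that $v\in V_j$ has $\pi(v)\ge0.9$. Then $v[k]$ times the displayed expectation is at least $0.8-0.1>1/2$, so $\hat P_j=v$.

**Step 4.** The candidates are the Walsh actions and all edges among $\mathsf s$, $\mathsf t$ and the $\hat P_j$. Evaluate each to within $\zeta$, and return the best.

If $\max g\le W+\zeta$, some Walsh action is $\zeta$-optimal. Otherwise, the optimal action is an edge with value above $W+\zeta$. By (10) and (11), this edge has an endpoint in $\mathcal H\cup\{\mathsf s\}$. Its value is positive, so (10) also gives $\pi(v,v')\ge1-4\rho\ge0.96$. That endpoint is therefore kept, and both endpoints lie in layers at most $i+1$. Step 3 recovers each inner endpoint, so the optimal edge is a candidate.

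The expected error is at most $3\zeta+2\zeta\le\epsilon^2$. The $b$ lookups with $j=i+1$ cost $O(Bb\log(1/\epsilon))$ queries, and all other estimates cost $O(m^3\log(1/\epsilon))$. Since $m\epsilon^{-4}\le B$,
$$U(\mathcal G^m,\epsilon^2)=O(B\log^2(1/\epsilon)).\tag{12}$$

### C.3 The robust problem needs $LB$ queries

Draw $P$ uniformly. The uniform mixture of its edges has payoff $\rho c/(L+1)\ge3\epsilon$ for every $\theta$, because the sum telescopes. Against $q_P$, every action except $(P_L,\mathsf t)$ has payoff at most $\zeta$. Hence
$$\operatorname{gap}_{f^P}(\hat p)\ge3\epsilon-\zeta-\hat p(P_L,\mathsf t).$$

Say that an edge query *names* its endpoints, and that a lookup $(v,j,k)$ names $v$. Suppose that an algorithm with fewer than $LB$ queries has expected gap at most $\epsilon$. Append one query whose action is drawn from $\hat p$. The resulting algorithm makes $T\le LB$ queries and names $P_L$ with probability at least $\epsilon$. We show that this is impossible.

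For $1\le j\le L$, call the actions $(P_{j-1},j,k)$ *stage-$j$ lookups*. Let $E_j$ be the event that some query names one of $P_j,\dots,P_L$, and that at most $B$ stage-$j$ lookups precede the first such query. Some stage receives at most $B$ lookups in the whole run. Therefore naming $P_L$ implies $\bigcup_jE_j$.

Fix $j$ and $P$, and define two auxiliary environments.

- Under $\mathbb P_0$, payoffs are computed as if the path ended at $P_{j-1}$, and stage-$j$ lookups have mean $-1/2$. This environment does not depend on $P_j,\dots,P_L$.
- Under $\mathbb P_1$, the first $B$ stage-$j$ lookups have their true means. Everything else is as under $\mathbb P_0$.

Until $E_j$ is decided, $\mathbb P_1$ answers exactly as $f^P$ does. So $E_j$ has the same probability in both.

The environments $\mathbb P_0$ and $\mathbb P_1$ differ by predictable Gaussian mean shifts whose squares sum to at most $B\cdot B^{-1}=1$. Thus $\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2\le e$, and the Cauchy–Schwarz inequality gives
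$$\mathbb P_1(E_j)\le\sqrt{e\,\mathbb P_0(E_j)}.$$
Each query names at most two vertices. Averaged over $P_j,\dots,P_L$, the probability $\mathbb P_0(E_j)$ is therefore at most $2T/M$. By Jensen's inequality and a union bound,
$$\mathbb P(P_L\text{ is named})\le L\sqrt{2eT/M}\le3L^{3/2}m^{-1/2}\le3\epsilon^3<\epsilon.$$
This contradiction proves $R(\mathcal G^m,\epsilon)\ge LB$. Combining it with (12) gives the theorem. $\square$

## D Proof of Theorem 5

### D.1 A common reduction

Let $L=4^j\le1/(36\epsilon^2)$ and $\delta=3\epsilon$. Let $H$ be the $j$-th tensor power of the $4\times4$ matrix $\mathbf 1\mathbf 1^\top-2I$. It is a sign matrix with $H^\top H=LI$ and $H\mathbf 1=\sqrt L\,\mathbf 1$.

Take $\Theta=[L]\times\{\pm1\}$ and $h_g(i,\pm)=\pm H_{ig}$ for $g\in[L]$. For $p\in\Delta([L])$,
$$\min_\theta\sum_gp_gh_g(\theta)=-\|Hp\|_\infty\le-\|p\|_2,$$
with equality for uniform $p$.

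Actions are pairs $(g,z)\in[L]\times\mathcal Z$, and we call $g$ the group. Consider random objectives
$$f((g,z),\theta)=\delta\big(\sqrt L\,h_g(\theta)+b_g(z)\big),\qquad\max_zb_g(z)=1.\tag{13}$$
Mixing the best actions of all groups uniformly shows that $\tau^*(f)\ge0$.

Given the transcript $D$, let $\psi_g=\max_z\mathbb E[b_g(z)\mid D]$. In both examples below, $\psi_g\in[0,1]$. If the output $\hat p$ has group marginal $p$, then
$$\mathbb E\big[\min_\theta f(\hat p,\theta)\mid D\big]\le\delta\|p\|_2\big(\|\psi\|_2-\sqrt L\big)\le-\delta\big(1-\|\psi\|_2/\sqrt L\big).$$
Consequently,
$$\mathbb E\|\psi\|_2^2\le L/4\quad\Longrightarrow\quad\mathbb E\operatorname{gap}_f(\hat p)\ge\delta/2>\epsilon.\tag{14}$$

### D.2 Part (a)

Put $\eta=\epsilon/(10A)$. Let $\mathcal Z$ consist of the cube $\{\pm L^{-1/2}\}^L$, the coordinate vectors, and an $\eta$-net of the unit sphere of $\mathbb R^L$ with at most $(3/\eta)^L$ points. Use the linear kernel with unit feature vectors $2^{-1/2}(h_g(\theta),e_g\otimes z)$. Its unit ball consists of the functions
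$$f((g,z),\theta)=\alpha h_g(\theta)+\langle\beta_g,z\rangle,\qquad\alpha^2+\sum_g\|\beta_g\|_2^2\le\tfrac12.$$

**Robust lower bound.** In (13), take $b_g(z)=\langle\sigma_g,z\rangle/\sqrt L$, with independent uniform signs $\sigma_{gk}$. These objectives lie in the ball because $2\delta^2L\le1/2$.

Let $\bar\sigma=\mathbb E[\sigma\mid D]$. Then $\|\psi\|_2^2\le L^{-1}\sum_{g,k}|\bar\sigma_{gk}|$. The quantity $\mathbb E|\bar\sigma_{gk}|$ is the total variation distance between the laws of $D$ given the two values of $\sigma_{gk}$. If the queried actions are $(g_t,z_t)$, convexity and Pinsker's inequality give
$$\big(\mathbb E|\bar\sigma_{gk}|\big)^2\le\frac{\delta^2}L\,\mathbb E\sum_{t\le T}\mathbf 1\{g_t=g\}\,z_t[k]^2.$$
The right sides sum to $\delta^2T/L$. By the Cauchy–Schwarz inequality, $\mathbb E\|\psi\|_2^2\le\sqrt{\delta^2T/L}$. Thus (14) applies whenever $T\le L^3/(16\delta^2)=L^3/(144\epsilon^2)$.

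**Non-robust upper bound.** Half-sums and half-differences of queries at $(i,+)$ and $(i,-)$ give observations of $\langle\beta_g,z\rangle$ and of $\alpha$, with Gaussian noise of variance at most $1$.

We first estimate $\|\beta_g\|_2$ to within $\eta$ using $\tilde O(L/\eta^2)$ queries. Norm estimation of this kind is due to Maiti et al. (2026), and we include a short argument.

Suppose that $\|\beta_g\|_2\le\varrho$ is known, starting with $\varrho=1$. If $\varrho\le\eta$, return $0$. Otherwise draw $z$ uniformly from the cube. Let $Y$ and $Y'$ be averages of two separate batches of $\lceil L/\varrho^2\rceil$ observations of $\langle\beta_g,z\rangle$. Then $LYY'$ has mean $\|\beta_g\|_2^2$ and second moment at most $6\varrho^4$. A median of means of $\tilde O(\varrho^2/\eta^2)$ copies gives $\hat q$ within $\varrho\eta/8$ of $\|\beta_g\|_2^2$.

- If $\hat q\ge\varrho^2/8$, return $\sqrt{\hat q}$. Its error is at most $\eta$.
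- Otherwise $\|\beta_g\|_2\le\varrho/2$, so halve $\varrho$ and repeat.

Given $w$, estimate $\alpha$ and all $L$ norms to within $\eta$. Choose the group with the largest estimate of $\alpha\langle h_g,w\rangle+\|\beta_g\|_2$, which loses at most $4\eta$. For this group only, estimate $\beta_g$ to Euclidean accuracy $\eta$ with $\tilde O(L^2/\eta^2)$ coordinate queries. The best $z\in\mathcal Z$ for this estimate loses at most another $3\eta$.

With total failure probability $\eta$, the expected error is at most $9\eta\le\epsilon/A$. Hence $U(\mathcal F,\epsilon/A)=\tilde O(L^2/\epsilon^2)$.

### D.3 Part (b)

Take the largest admissible $L$, so that $L=\Theta(\epsilon^{-2})$. Let $\mathcal Z=[L]$, and let $\mathcal F$ consist of the objectives (13) with $b_g(z)=\mathbf 1\{z=z_g\}$, for $z_1,\dots,z_L\in[L]$.

For a given $w$, the best group is known without any queries. Finding its $z_g$ takes $\tilde O(L/\delta^2)$ queries. Thus $U(\mathcal F,\epsilon/A)=\tilde O(\epsilon^{-4})$.

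For the lower bound, draw the $z_g$ independently and uniformly. Then $\mathbb E\psi_g=\mathbb P(\hat z_g=z_g)$, where $\hat z_g$ is the posterior mode. Let $T_g$ count the queries in group $g$, and put $n=L/(100\delta^2)$.

Stop the algorithm before $T_g$ exceeds $n$, and compare with the environment in which $b_g=0$. The divergence from that environment to the true one, averaged over $z_g$, is at most $\delta^2n/(2L)$. Pinsker's inequality gives
$$\mathbb E\psi_g\le\mathbb P(T_g>n)+\frac1L+\frac1{20}.$$
Since $\psi_g^2\le\psi_g$, summing over groups yields $\mathbb E\|\psi\|_2^2\le T/n+1+L/20$. This is at most $L/4$ when $L\ge10$ and $T\le Ln/10$. By (14),
$$R(\mathcal F,\epsilon)\ge\frac{L^2}{1000\,\delta^2}=\Omega(\epsilon^{-6}).\qquad\square$$
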